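# THE LE CAM DISTANCE BETWEEN RANDOM DESIGN REGRESSION WITH DEPENDENT ERRORS AND WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when nonparametric regression with i.i.d. design points and dependent Gaussian errors is asymptotically equivalent to a white noise model. The design distribution and the error covariance matrix $\Sigma$ are known, and $\Sigma$ is any positive definite matrix with bounded diagonal. For Sobolev-type classes with approximation exponent $\alpha$ we find the Le Cam distance up to constant factors. Equivalence holds if and only if $\operatorname{tr}\Sigma^{-2}=o((\operatorname{tr}\Sigma^{-1})^{4\alpha/(2\alpha+1)})$. When this fails, no linear Gaussian shift experiment is equivalent to the regression. For long-range dependent errors with covariances $C_0j^{-\gamma}$ and spectral density bounded away from zero, the condition reduces to $\alpha>1/2$. For Hölder-type classes with $\alpha>1/2$ we also prove equivalence for certain linear transforms of smooth non-Gaussian innovations, including long-range dependent ones.

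*Mathematics Subject Classification*: 62B15, 62G08, 62M10.

*Key words and phrases*: asymptotic equivalence, random design, long-range dependence, orthonormal system, Gram matrix.

## 1. Introduction

Suppose we observe the pairs $(X_i,Y_i)$, where
$$Y_i=f(X_i)+\eta_i,\qquad i=1,\dots,n.$$
The points $X_i$ are independent and have a known distribution $\mu$ on $\mathbb R^d$. The error vector $\eta$ is independent of them. It has mean zero and a known positive definite covariance matrix $\Sigma=\Sigma_n$ with $\Sigma_{ii}\le\sigma^2$.

Popiński [15] bounded the prediction error of least squares series estimators in this model when the covariances are $C_0j^{-\gamma}$, $0<\gamma<1$. Behind such bounds lies the question of how much information about $f$ is lost or gained through the dependence. We study it for all bounded loss functions at once.

Call two experiments *$\epsilon(f)$-close* if each can be transformed into the other by a Markov kernel that does not depend on $f$, with total variation error at most $\epsilon(f)$ at every $f$. Their Le Cam distance $\Delta$ is the infimum of the constants $\epsilon$ with this property. Asymptotic equivalence means $\Delta\to0$.

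Let $e_1\equiv1,e_2,\dots$ be an orthonormal system in $L^2(\mu)$ satisfying the bound used in [15],
$$\sup_x\sum_{k=1}^Ne_k^2(x)\le KN,\qquad N\ge1.\tag{1}$$
Write $c_k=\langle f,e_k\rangle$ and $f_N=\sum_{k\le N}c_ke_k$. We consider classes $\mathcal F$ such that, for some $\alpha,R,R'>0$ and all $N\ge1$,
$$\|f-f_N\|\le RN^{-\alpha}\quad\text{for } f\in\mathcal F,\tag{2}$$
$$\{f\in\operatorname{span}(e_1,\dots,e_N):\|f-c_1\|\le R'N^{-\alpha}\}\subset\mathcal F.\tag{3}$$
Balls of the Sobolev seminorm of order $s$ on the $d$-dimensional torus are examples, with $\alpha=s/d$ (see Section 5). The regression experiment indexed by $\mathcal F$ is denoted by $\mathcal R_n$.

Put $\mathbf 1=(1,\dots,1)^\top$ and
$$\Omega=\Sigma^{-1},\qquad T=\operatorname{tr}\Omega,\qquad T_1=\mathbf 1^\top\Omega\mathbf 1.$$
Let $\mathcal W_n$ be the experiment of observing
$$Z_1=c_1+T_1^{-1/2}\xi_1,\qquad Z_k=c_k+T^{-1/2}\xi_k,\quad k\ge2,$$
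with independent standard normal $\xi_k$. This is the white noise model with a separate noise level for the mean of $f$. Define
$$a^2=\frac{\operatorname{tr}\Omega^2}{T^2},\qquad b^2=\frac{\mathbf 1^\top\Omega^2\mathbf 1}{TT_1},\qquad u(N)=Na+N^{1/2}b,$$
and set $N_*=T^{1/(2\alpha+1)}$, $u_n=u(N_*)$. Note that
$$T\ge n/\sigma^2,\qquad a\ge n^{-1/2},\qquad b^2\le\|\Omega\|_{op}/T\le a.\tag{4}$$

In Sections 2 and 3 we prove that for Gaussian errors, under (1)–(3) and for $n\ge n_0$,
$$c\min(1,u_n)\le\inf_{\mathcal G}\Delta(\mathcal R_n,\mathcal G)\le\Delta(\mathcal R_n,\mathcal W_n)\le C\min(1,u_n).$$
Here $\mathcal G$ runs over all *linear Gaussian shifts*, that is, experiments in which a nonrandom linear image of $f$ in a Hilbert space is observed in standard Gaussian noise. The constants and $n_0$ do not depend on $\Sigma$.

Thus equivalence holds exactly when $N_*^2a^2\to0$. This has the form of the assumption $N^2/n\to0$ of [15], with $n$ replaced by the effective sample size $a^{-2}$. Section 4 gives a sufficient condition for equivalence under non-Gaussian errors.

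Efromovich [7], Yang [19], and Kulik and Raimondo [12] found that under random design long memory does not slow down the estimation of $f-c_1$. Linton and Mammen [13] showed that filtering autocorrelated errors can improve efficiency. Those results concern particular estimation problems.

Asymptotic equivalence for regression goes back to Brown and Low [4]. For random design and independent Gaussian errors it was proved by Brown, Cai, Low and Zhang [3] for $d=1$, and by Reiß [16] for uniform design and $s>d/2$; see [11] for additive models. Grama and Nussbaum [9] treated independent non-Gaussian errors on a one-dimensional grid. The equivalence theorems for dependent errors of Schmidt-Hieber [17] and of Dette and Kroll [6] also use a grid. We know of no earlier equivalence theorem for random design with dependent errors. For independent errors, our lower bound shows that the order of the upper bound in [16] is optimal.

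Below, $|\cdot|$ and $|\cdot|_4$ are the $\ell^2$ and $\ell^4$ norms of a vector, and $\|\cdot\|_F$ and $\|\cdot\|_{(4)}$ are these norms of the singular values of a matrix. We write $S_\pm$ for the positive and negative parts of a symmetric matrix, and $h(X)=(h(X_1),\dots,h(X_n))^\top$. In the lemmas and theorems of Sections 2 and 3 the constants $c,C>0$ depend only on $\alpha,K,R,R',\sigma$.

## 2. Upper bound for the Le Cam distance

In this section and the next the errors are Gaussian. Fix a square matrix $A$ with $A^\top A=\Omega$. For $f\in\operatorname{span}(e_1,\dots,e_M)$ put $\theta_1=T_1^{1/2}c_1$ and $\theta_k=T^{1/2}c_k$, $k\ge2$. Let $B$ be the matrix with columns
$$T_1^{-1/2}A\mathbf 1,\quad T^{-1/2}Ae_2(X),\ \dots,\ T^{-1/2}Ae_M(X).$$
Then $AY=B\theta+\xi$, where $\xi$ is standard normal. By sufficiency, for fixed $B$ this experiment depends only on the Gram matrix $G=B^\top B$ (cf. [10]). We denote it by $\mathcal N(G)$.

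We follow Reiß [16] in separating low from high frequencies and in treating the latter in triangular order. His analysis of the Gram–Schmidt procedure is replaced by the following lemma, which does not require $G$ to be invertible.

**LEMMA 2.1.** *Let $G\succeq0$, $G'\succeq\lambda I$ with $\lambda>0$, and $G-G'=U+U^\top$. Then $\mathcal N(G)$ and $\mathcal N(G')$ are $\lambda^{-1/2}|U\theta|$-close.*

*Proof.* With $L=G'^{-1/2}U$ we have
$$G+L^\top L=(G'^{1/2}+L)^\top(G'^{1/2}+L).\tag{5}$$
Consider in turn the design matrices
$$\begin{pmatrix}G^{1/2}\\0\end{pmatrix},\qquad\begin{pmatrix}G^{1/2}\\L\end{pmatrix},\qquad G'^{1/2}+L,\qquad G'^{1/2}.$$
By (5) the middle two give exactly equivalent experiments. Each of the other two steps shifts the mean by a vector of length $|L\theta|$, which costs at most $|L\theta|/2$ in total variation. ∎

For a symmetric matrix $S\succeq-I/2$, let $\nu_S$ be the normal distribution with mean zero and covariance $(I+S)^{-1}$. For any symmetric $S$ put $q_S(x)=(\operatorname{tr}S-x^\top Sx)/2$.

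**LEMMA 2.2.** *If $S\succeq-I/2$, then*
$$\int\Big|\frac{d\nu_S}{d\nu_0}-1-q_S\Big|\,d\nu_0\le3\|S\|_F^2,$$
*and the total variation distance between $\nu_S$ and $\nu_0$ is at most $2\|S\|_F$.*

*Proof.* Under $\nu_0$ the variable $q=q_S$ has mean zero and variance $\|S\|_F^2/2$. The density equals $e^q/z$, where $z=\int e^q\,d\nu_0$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, diagonalization gives $1\le z\le\exp(\|S\|_F^2/2)$. As $e^q-1-q\ge0$, the integral is at most $2(z-1)$. This suffices when $\|S\|_F\le1$. Otherwise use the bound $2+\int|q|\,d\nu_0$. The second assertion follows from the first. ∎

Let $N=\lceil N_*\rceil$ and $M=2^lN$. Divide the coordinates into blocks
$$J_0=\{1,\dots,N\},\qquad J_j=\{2^{j-1}N+1,\dots,2^jN\},\quad 1\le j\le l.$$
For a symmetric matrix $S$, form $\operatorname{up}(S)$ by replacing the blocks below the diagonal by zero and halving the diagonal blocks. Then $S=\operatorname{up}(S)+\operatorname{up}(S)^\top$ and
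$$(\operatorname{up}(S)\theta)_{J_j}=(S\theta^{[j]})_{J_j},\tag{6}$$
where $\theta^{[j]}$ is $\theta$ with the blocks before $J_j$ replaced by zero and the block $J_j$ halved. Let $\theta^+$ be $\theta$ with the block $J_0$ replaced by zero.

Put $H=G-EG$, and let $H_0$ be its $J_0\times J_0$ block. Let $G'$ agree with $G$ on that block and with $EG$ elsewhere, and set $U=\operatorname{up}(G-G')$.

**LEMMA 2.3.** *We have $EG=I$. If (1) and (2) hold with $\alpha>1/2$, and $\theta$ corresponds to $f_M$ with $f\in\mathcal F$, then uniformly in $M$,*
$$E\|H_0\|_F^2+E|U\theta|^2\le Cu_n^2.$$

*Proof.* For bounded centred functions $g,h$ and a symmetric matrix $S$, the variable $g(X)^\top Sh(X)$ has mean $\langle g,h\rangle\operatorname{tr}S$ and variance
$$\operatorname{Var}_\mu(gh)\sum_iS_{ii}^2+\big(\|g\|^2\|h\|^2+\langle g,h\rangle^2\big)\sum_{i\ne j}S_{ij}^2.\tag{7}$$
Let $w_1=0$ and $h=\sum w_ke_k$. Then
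$$(Gw)_1=(TT_1)^{-1/2}\mathbf 1^\top\Omega h(X),\qquad(Gw)_k=T^{-1}e_k(X)^\top\Omega h(X),\quad k\ge2.$$
Together with $G_{11}=1$ this gives $EG=I$. By (1) we have $\sum_{k\le m}\operatorname{Var}_\mu(e_kh)\le Km\|h\|^2$, so that
$$E(Hw)_1^2=b^2|w|^2,\qquad E\sum_{k=2}^m(Hw)_k^2\le Cma^2|w|^2.\tag{8}$$
Taking coordinate vectors for $w$ yields $E\|H_0\|_F^2\le CN^2a^2+2Nb^2$.

By (6), the blocks of $U\theta$ are $(H\theta^+)_{J_0}$ and $(H\theta^{[j]})_{J_j}$, $j\ge1$. Since $TN_*^{-2\alpha}=N_*$, condition (2) gives $|\theta^+|^2\le CN_*$ and $|\theta^{[j]}|^2\le CN_*2^{-2\alpha j}$. Hence (8) implies
$$E|U\theta|^2\le CN_*b^2+CN_*^2a^2\sum_{j\ge0}2^{(1-2\alpha)j}\le Cu_n^2.\qquad∎$$

**THEOREM 2.1.** *If the errors are Gaussian and (1), (2) hold, then $\Delta(\mathcal R_n,\mathcal W_n)\le Cu_n$.*

*Proof.* If $\alpha\le1/2$, then $u_n\ge c$ by (4) and there is nothing to prove. Let $\alpha>1/2$. The design has a known distribution, so we may adjoin an independent copy of it to $\mathcal W_n$. We may then use kernels that depend on the design and average their errors at fixed $f$.

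For centred $h$ we have $E|Ah(X)|^2=T\|h\|^2$. Replacing $f$ by $f_M$ therefore costs at most $RT^{1/2}M^{-\alpha}$ in either experiment. It remains to compare $\mathcal N(G)$ with $\mathcal N(I)$.

The event $\|H_0\|_F>1/2$ has probability at most $2E\|H_0\|_F$. Off this event $G'\succeq I/2$, so $\mathcal N(G)$ and $\mathcal N(G')$ are $\sqrt2|U\theta|$-close by Lemma 2.1. The experiment $\mathcal N(G')$ amounts to observing a normal vector with mean $\theta$ and covariance $G'^{-1}$. By Lemma 2.2 it is $2\|H_0\|_F$-close to $\mathcal N(I)$. Now apply Lemma 2.3 and let $M\to\infty$. ∎

## 3. Lower bound and the equivalence criterion

The lower bound rests on the fact that a random design is more informative than average in some directions, and that the statistician knows which ones. We therefore have to bound $H_+$ from below.

Here we take $M=N\ge3$, with $N$ to be chosen later. Let $\Xi$ be the matrix with rows $x_i^\top=(e_2(X_i),\dots,e_N(X_i))$. For a symmetric $n\times n$ matrix $S$ put
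$$Q(S)=\Xi^\top S\,\Xi-(\operatorname{tr}S)I.$$

**LEMMA 3.1.** *Under (1),*
$$cN^2\|S\|_F^2\le E\|Q(S)\|_F^2\le CN^2\|S\|_F^2,\qquad E\|Q(S)\|_F^4\le CN^4\|S\|_F^4,$$
$$E\|Q(S)\|_{(4)}^4\le C\big(N^3\|S\|_F^4+N^4\|S\|_{(4)}^4\big).$$

*Proof.* With $m=N-1$, formula (7) gives
$$E\|Q(S)\|_F^2=(E|x_1|^4-m)\sum_iS_{ii}^2+(m^2+m)\sum_{i\ne j}S_{ij}^2.$$
As $m^2\le E|x_1|^4\le K^2N^2$, the second moment bounds follow.

Independent centred vectors $\zeta_i$ in a Euclidean space satisfy
$$E\Big|\sum\zeta_i\Big|^4\le3\Big(\sum E|\zeta_i|^2\Big)^2+\sum E|\zeta_i|^4.\tag{9}$$
Consequently, for a nonrandom matrix $V$ with $n$ rows,
$$E\|\Xi^\top V\|_F^4\le CN^2\|V\|_F^4.\tag{10}$$
Moreover,
$$E\|\Xi^\top V\|_{(4)}^4=m\|V\|_F^4+E\|Q(VV^\top)\|_F^2\le N\|V\|_F^4+CN^2\|V\|_{(4)}^4.\tag{11}$$

Split $S$ into its diagonal part and its off-diagonal part $S^o$. In both norms each part is at most twice as large as $S$.

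The decoupling inequality [5, Theorem 3.1.1] gives $E\|\Xi^\top S^o\Xi\|^4\le CE\|\Xi^\top S^o\Xi'\|^4$ for any norm, where $\Xi'$ is an independent copy of $\Xi$ and $C$ is absolute. Apply (10) and (11) conditionally with $V=S^o\Xi'$, and then apply them again to $\Xi'^\top S^o$. This proves both fourth moment bounds for $S^o$.

The diagonal part contributes $\sum\zeta_i$, where $\zeta_i=S_{ii}(x_ix_i^\top-I)$. We have $\|\zeta_i\|_F\le CN|S_{ii}|$ and $E\zeta_i^2\preceq KNS_{ii}^2I$. The Frobenius bound follows from (9). Finally, $\operatorname{tr}(\zeta_i\zeta_j)^2\le\operatorname{tr}\zeta_i^2\zeta_j^2$, so expansion of the fourth power gives
$$E\operatorname{tr}\Big(\sum\zeta_i\Big)^4\le3\operatorname{tr}\Big(\sum E\zeta_i^2\Big)^2+\sum E\operatorname{tr}\zeta_i^4\le CN^3\|S\|_F^4+CN^4\sum S_{ii}^4.\qquad∎$$

We shall repeatedly use the following consequence of Hölder's inequality:
$$E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}.\tag{12}$$

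**LEMMA 3.2.** *Under (1), the $N\times N$ matrix $H=G-I$ satisfies*
$$E\|H\|_F^2\le Cu(N)^2,\qquad E\|H_+\|_F\ge cu(N).$$

*Proof.* The first bound follows from (8). For the second, write
$$H=\begin{pmatrix}0&z^\top\\z&Q\end{pmatrix},\qquad Q=Q(\Omega/T),\qquad z=(TT_1)^{-1/2}\,\Xi^\top\Omega\mathbf 1.$$
Decompose $\Omega/T=S'+S''$ spectrally, where $S'$ carries the eigenvalues exceeding $a/\sqrt N$. Then
$$\operatorname{tr}S'\le a\sqrt N,\qquad\|S''\|_F\le a,\qquad\|S''\|_{(4)}^4\le a^4/N.$$
Since $S'\succeq0$, we have $Q\succeq Q(S'')-a\sqrt N\,I$. Monotonicity of eigenvalues and Lemma 3.1 yield $E\operatorname{tr}Q_-^4\le CN^3a^4$.

Let $y=E\|Q_+\|_F$. As $EQ=0$, we have $E\operatorname{tr}Q_-=E\operatorname{tr}Q_+\le\sqrt N\,y$. By Hölder's inequality,
$$E\|Q_-\|_F^2\le(E\operatorname{tr}Q_-)^{2/3}(E\operatorname{tr}Q_-^4)^{1/3}\le Cy^{2/3}(Na)^{4/3}.$$
Lemma 3.1 and (12) now give
$$cNa\le E\|Q\|_F\le y+Cy^{1/3}(Na)^{2/3},$$
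and hence $y\ge cNa$.

Recall that $\|H_+\|_F$ is the maximum of $\operatorname{tr}HP$ over $P\succeq0$ with $\|P\|_F\le1$. It follows that $\|H_+\|_F\ge\|Q_+\|_F$. Testing $H$ on the unit vector $(1,z/|z|)/\sqrt2$ also gives $\|H_+\|_F\ge|z|-\|Q\|_F$. Since $E|z|^2=(N-1)b^2$, (10) and (12) imply $E|z|\ge c\sqrt N\,b$. Therefore
$$E\|H_+\|_F\ge\max\{cNa,\ c\sqrt N\,b-CNa\}\ge c'u(N).\qquad∎$$

**THEOREM 3.1.** *Let the errors be Gaussian and assume (1) and (3). There is $n_0$, not depending on $\Sigma$, such that for $n\ge n_0$ and every linear Gaussian shift $\mathcal G$,*
$$\Delta(\mathcal R_n,\mathcal G)\ge c\min(1,u_n).$$

*Proof.* Choose $c_0\le1$ with $R'^2c_0^{-2\alpha}\ge4$, and let $N=\lfloor c_0N_*\rfloor$. For large $n$ we have $N\ge3$ and $u:=u(N)\ge cu_n$. Given $0<t\le1/2$, let $\theta\in\mathbb R^N$ have the centred normal prior with covariance $t(1-t)^{-1}I$.

By (3), the corresponding $f$ belongs to $\mathcal F$ unless $|\theta|^2>4N_*$, which has probability at most $e^{-N_*/2}$. Put $\Delta'=\Delta(\mathcal R_n,\mathcal G)+e^{-N_*/2}$. If a gain function takes values in an interval of length $r$, then its maximal Bayes values in the two experiments differ by at most $r\Delta'$.

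In the regression experiment, the centred posterior distribution of $\theta/\sqrt t$ is $\nu_{tH}$. In $\mathcal G$ it is a nonrandom centred Gaussian measure $\nu'$. For $P\succeq0$ define the symmetric convex set $D_P=\{q_P\ge0\}$. By Anderson's inequality [2], a centred Gaussian measure gives $D_P$ at least as much mass as any translate of $D_P$. We compare the experiments in two decision problems.

In the first, $P$ is fixed. The statistician chooses $y\in\mathbb R^N$ and gains $\mathbb 1\{\theta/\sqrt t-y\in D_P\}$. The maximal Bayes gains are $E\nu_{tH}(D_P)$ and $\nu'(D_P)$. Since $EH=0$ and $tH\succeq-I/2$, Lemmas 2.2 and 3.2 give
$$\nu'(D_P)-\nu_0(D_P)\le Ct^2u^2+\Delta'\qquad\text{for every }P\succeq0.\tag{13}$$

In the second, the statistician chooses both $y$ and $P$, and gains
$$\mathbb 1\{\theta/\sqrt t-y\in D_P\}-\nu_0(D_P).$$
In $\mathcal G$ the Bayes gain is at most the right side of (13). In the regression experiment take $P=H_+$, and let $y$ be the posterior mean of $\theta/\sqrt t$. The variables $q_{H_+}$ and $q_{H_-}$ are independent and centred under $\nu_0$, and $\int q_P^4\,d\nu_0\le C\|P\|_F^4$. Thus (12) yields
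$$\int_{D_{H_+}}q_H\,d\nu_0=\frac12\int|q_{H_+}|\,d\nu_0\ge c\|H_+\|_F.$$
By Lemmas 2.2 and 3.2 the expected gain is at least $ctu-Ct^2u^2$. Comparing the experiments, we obtain
$$3\Delta'\ge c'tu-C't^2u^2.$$
The choice $t=\min\{1/2,\ c'/(2C'u)\}$ gives $\Delta'\ge c\min(1,u_n)$. Finally, (4) shows that $e^{-N_*/2}=o(\min(1,u_n))$ uniformly in $\Sigma$. ∎

Since $b^2\le a$, we have $u_n\to0$ if and only if $N_*a\to0$. Theorems 2.1 and 3.1 therefore give the following criterion.

**COROLLARY 3.1.** *For Gaussian errors, under (1)–(3), the following are equivalent:*

(a) $\Delta(\mathcal R_n,\mathcal W_n)\to0$;

(b) *$\Delta(\mathcal R_n,\mathcal G_n)\to0$ for some linear Gaussian shifts $\mathcal G_n$;*

(c) $\operatorname{tr}\Sigma_n^{-2}=o\big((\operatorname{tr}\Sigma_n^{-1})^{4\alpha/(2\alpha+1)}\big)$.

*They all fail if $\alpha\le1/2$.*

For stationary errors, let $\varphi$ be the spectral density, normalized so that its average over $[-\pi,\pi]$ is the variance $\sigma^2$.

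**COROLLARY 3.2.** *Assume (1)–(3) with $\alpha>1/2$.*

(a) *Let the errors be Gaussian with $E\eta_i\eta_{i+j}=C_0j^{-\gamma}$ for $j\ge1$, where $C_0>0$, $0<\gamma<1$ and $\inf\varphi>0$. Then*
$$\Delta(\mathcal R_n,\mathcal W_n)\asymp n^{-(2\alpha-1)/(4\alpha+2)},\qquad T_1\asymp n^\gamma,\qquad\frac Tn\to\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\varphi(\lambda)}>\frac1{\sigma^2}.$$

(b) *Let the errors be fractional Gaussian noise with Hurst index $\kappa\in(0,1)$. Then $\Delta(\mathcal R_n,\mathcal W_n)\to0$ if and only if $\kappa>1/(4\alpha+2)$.*

*Proof.* (a) We have $\|\Omega\|_{op}\le1/\inf\varphi$. Hence $T\asymp n$, $a\asymp n^{-1/2}$ and $b=O(n^{-1/2})$, which gives the order of $u_n$.

The number $1/\Omega_{ii}$ is the error variance of the best linear interpolation of $\eta_i$ from the other $n-1$ errors. By Kolmogorov's interpolation formula, $\Omega_{ii}$ is at most the average of $1/\varphi$, and tends to it as $\min(i,n-i)\to\infty$. This gives the limit of $T/n$. The strict inequality is Jensen's.

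Finally, $1/T_1$ is the variance of the best linear unbiased estimator of a constant mean. It has order $n^{-\gamma}$ when $\varphi(\lambda)\asymp|\lambda|^{\gamma-1}$, as is the case here; see [1].

(b) Now $\varphi(\lambda)\asymp|\lambda|^{1-2\kappa}$. For $\kappa\ge1/2$ the matrix $\Omega$ is bounded and we argue as in (a). Let $\kappa<1/2$. By the Cauchy–Schwarz inequality, $\Omega$ is dominated by the Toeplitz matrix with symbol $1/\varphi$, and hence by that with symbol $C|\lambda|^{2\kappa-1}$. The entries of the latter are $O((1+|i-j|)^{-2\kappa})$. Thus $T\asymp n$ and
$$\operatorname{tr}\Omega^2\le Cn\sum_{j\le n}j^{-4\kappa}.$$
On the other hand, $\operatorname{tr}\Omega^2\ge(n/\mathbf 1^\top\Sigma\mathbf 1)^2=\sigma^{-4}n^{2-4\kappa}$. Since $4\alpha/(2\alpha+1)>1$, condition (c) of Corollary 3.1 holds exactly when $2-4\kappa<4\alpha/(2\alpha+1)$. ∎

As $\varphi$ is affine in $C_0$, the assumption $\inf\varphi>0$ in (a) excludes only the largest admissible value of $C_0$.

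## 4. Non-Gaussian observation errors

Let $\eta=\Gamma\varepsilon$, where $\Gamma=\Gamma_n$ is a known invertible $n\times n$ matrix. The innovations $\varepsilon_i$ are i.i.d. with mean zero, variance one and finite fourth moment, so that $\Sigma=\Gamma\Gamma^\top$. They have a fixed, known, positive density $p$, with distribution function $F$, score $\psi=-p'/p$ and Fisher information $\mathcal I=\int\psi^2p$. With $\Phi$ denoting the standard normal distribution function, we assume that
$$\sqrt p\in W^{2,2}(\mathbb R)\qquad\text{and}\qquad\chi=\psi\circ F^{-1}\circ\Phi\ \text{ is Lipschitz}.\tag{14}$$
Logistic densities and Student densities with more than four degrees of freedom are examples. Condition (14) is invariant under scaling. Constants may now also depend on $p$ and on the bounds assumed in each statement.

The next lemma applies identity (5) at every instant of a martingale embedding. The idea of running the embeddings of all summands simultaneously comes from the proof of the central limit theorem by Eldan, Mikulincer and Zhai [8].

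**LEMMA 4.1.** *Let $\varepsilon_i$ be i.i.d. with a positive density satisfying (14), rescaled to have Fisher information one. Let $B$ be a nonrandom matrix with column blocks $J_j$ and $\|B\|_{op}\le C$. Let $G'\succeq I/4$, and put*
$$U=\operatorname{up}(B^\top B-G'),\qquad\rho_j^2=\sum_i\Big(\sum_{k\in J_j}B_{ik}^2\Big)^2.$$
*Then the experiments of observing $B\theta+\varepsilon$ and $B\theta+\xi$ are $\epsilon(\theta)$-close, where*
$$\epsilon(\theta)^2=C\Big(|B\theta|_4^4+|U\theta|^2+\sum_{j\ge0}\big(\rho_j+|B\theta|_4^2\big)\,|B\theta^{[j]}|_4^2\Big).$$

*Proof.* Let $W$ and $W'$ be independent standard Brownian motions on $[0,1]$, whose dimensions are the numbers of rows and of columns of $B$. Realize $\varepsilon_i$ as $F^{-1}(\Phi(W_i(1)))$. By the Clark–Ocone formula,
$$\psi(\varepsilon_i)=\int_0^1s_i(t)\,dW_i(t),\qquad s_i(t)=E\big(\chi'(W_i(1))\mid W_i(t)\big).$$
The processes $s_i$ are bounded, and $g(t)=Es_i(t)^2$ has integral one. Also $g(t)\ge(E\chi'(\xi_1))^2>0$, because
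$$E\chi'(\xi_1)=E\,\xi_1\chi(\xi_1)=\int E\big(\chi(\xi_1)\mathbb 1\{\xi_1>z\}\big)\,dz=\int p(F^{-1}(\Phi(z)))\,dz.$$

Write $v=B\theta$. We construct three families of measures on this Wiener space. The first two, $P_\theta^1$ and $P_\theta^2$, have densities
$$\prod_i\frac{p(\varepsilon_i-v_i)}{p(\varepsilon_i)},\qquad\prod_i\exp\Big(v_i\psi(\varepsilon_i)-\frac{v_i^2}2\int_0^1s_i(t)^2\,dt\Big).$$
By sufficiency, $(P^1_\theta)$ is exactly equivalent to observing $B\theta+\varepsilon$.

For $|v_i|\le1$, the square root of the $i$th factor of either product differs from $1+v_i\psi(\varepsilon_i)/2$ by $O(v_i^2)$ in $L^2$. For the first product this follows from $\sqrt p\in W^{2,2}$. For the second it follows from Taylor's formula, since $s_i$ is bounded and $\psi(\varepsilon_i)$ is sub-Gaussian. Squared Hellinger distances are bounded and are subadditive over products. Hence
$$\|P^1_\theta-P^2_\theta\|_{TV}^2\le C|v|_4^4.\tag{15}$$
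The same expansion shows that the $i$th factor of the second product is within $C|v_i|$ of $1$ in $L^1$. Under $P_\theta^2$, the entries of $D_t=\operatorname{diag}(s_i(t)^2-g(t))$ are therefore independent and bounded, with means $O(|v_i|)$.

To define the third family, put $S_t=\operatorname{diag}(s_i(t))B$, $V_t=(g(t)G')^{1/2}$ and
$$U_t=\operatorname{up}(S_t^\top S_t-V_t^2)=g(t)U+\operatorname{up}(B^\top D_tB),\qquad L_t=V_t^{-1}U_t.$$
By (5) there is a matrix $O_t$ with orthonormal columns such that
$$\begin{pmatrix}S_t\\L_t\end{pmatrix}=O_t(V_t+L_t).$$
We choose it as a Borel function of the matrices involved. It is then predictable and does not depend on $\theta$. By Lévy's theorem, $\widetilde W=\int O_t^\top\,d(W,W')$ is a standard Brownian motion, so $\zeta=\int_0^1V_t\,d\widetilde W$ is centred normal with covariance $G'$. Let $P^3_\theta$ have density $\exp(\theta^\top\zeta-\theta^\top G'\theta/2)$. By sufficiency, $(P^3_\theta)$ is exactly equivalent to $\mathcal N(G')$.

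The measures $P^2_\theta$ and $P^3_\theta$ are Girsanov transforms with the bounded drifts $(S_t\theta,0)$ and $O_tV_t\theta$. These differ by $O_tL_t\theta-(0,L_t\theta)$. Pinsker's inequality gives
$$\|P^2_\theta-P^3_\theta\|_{TV}^2\le C\int_0^1E_{P^2_\theta}|U_t\theta|^2\,dt.\tag{16}$$
For a fixed vector $y$, separating variance and mean gives
$$E_{P^2_\theta}|(B^\top D_ty)_{J_j}|^2\le C\sum_iy_i^2\sum_{k\in J_j}B_{ik}^2+C\sum_iv_i^2y_i^2\le C(\rho_j+|v|_4^2)\,|y|_4^2.$$
In view of (6), we use this in (16) with $y=B\theta^{[j]}$. Combining the result with (15), and passing from $\mathcal N(G')$ to $\mathcal N(B^\top B)$ by Lemma 2.1, completes the proof. ∎

**THEOREM 4.1.** *Let $\eta=\Gamma\varepsilon$ be as described at the start of this section, and assume (1) and (14). Suppose that the eigenvalues of $\Sigma_n$ are bounded away from zero and that*
$$\max_i|(\Gamma^{-1}\mathbf 1)_i|=o(|\Gamma^{-1}\mathbf 1|).\tag{17}$$
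*Suppose also that, for some $\alpha>1/2$,*
$$\|f-f_N\|_{L^4(\mu)}\le RN^{-\alpha},\qquad f\in\mathcal F,\ N\ge1.\tag{18}$$
*Then $\mathcal R_n$ is asymptotically equivalent to $\mathcal W_n$ with $T,T_1$ replaced by $\mathcal IT,\mathcal IT_1$.*

*Proof.* Put $A=\mathcal I^{1/2}\Gamma^{-1}$, and compute all quantities of Section 2 from $\Omega=A^\top A$. The noise in $AY$ then has Fisher information one. Moreover, $\|A\|_{op}\le C$, $T\asymp n$ and $u_n\to0$. By Theorem 2.1 it suffices to replace the noise in $AY$ by standard normal noise.

Take $N=\lceil N_*\rceil$ and $M=2^lN\asymp n^\beta$, where $1/(2\alpha)<\beta<1$. A shift of either noise vector by $v$ has Hellinger distance at most $|v|/2$ from the original. Replacing $f$ by $f_M$ thus costs $O(n^{1/2}M^{-\alpha})=o(1)$.

We use the two-step localization of Nussbaum [14]. Split the rows of $A$ into two groups, each carrying at least a third of $\|A\|_F^2$ and a third of $|A\mathbf 1|^2$. For large $n$ such a split exists. Indeed, by (17) and $\|A\|_{op}\le C$ the share of each row tends to zero uniformly, so a random split works by Chebyshev's inequality.

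From now on $B,G,H,G',U$ are formed from the rows of one group, and an asterisk refers to the other group. The matrix $EG$ is diagonal with entries at least $1/3$. The proof of Lemma 2.3 applies to each group with $a,b$ replaced by $Cn^{-1/2}$. Put
$$\delta_n^2=N^2/n+|A\mathbf 1|_4^4/|A\mathbf 1|^4,$$
which tends to zero. Then, for both groups,
$$E\|H_0\|_F^2+E|U\theta|^2\le C\delta_n^2.$$
Let $x_i=(e_2(X_i),\dots,e_M(X_i))^\top$. By the matrix Chernoff bound [18, Theorem 1.1], the largest eigenvalue of $\sum x_ix_i^\top$ exceeds $2n$ with probability at most $M(e/4)^{n/(KM)}=o(1)$. We may therefore restrict attention to designs for which $\|B\|_{op}\le C$ and $G'\succeq I/4$ in both groups.

The rows of $A$ have bounded length. Hence (10) gives $E\rho_j^2\le C4^j\delta_n^2$, and (9) gives $E|Ah(X)|_4^4\le Cn\|h\|_{L^4(\mu)}^4$ for centred $h$. The vector $\theta^+$ corresponds to $f_M-f_N$, and for $j\ge1$ the vector $\theta^{[j]}$ corresponds to $f_M-(f_{2^{j-1}N}+f_{2^jN})/2$. Since $nN^{-4\alpha}\asymp N^2/n$, condition (18) yields
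$$E|B\theta^+|_4^4\le C\delta_n^2,\qquad E|B\theta^{[j]}|_4^4\le C2^{-4\alpha j}\delta_n^2,\quad j\ge1.$$
By the Cauchy–Schwarz inequality and $\alpha>1/2$,
$$E\sum_{j\ge1}(1+\rho_j)\,|B\theta^{[j]}|_4^2\to0.\tag{19}$$

Let $\widehat\theta$ be the least squares estimator computed from the other group using only the columns in $J_0$, extended by zeros. Put $\vartheta=\theta-\widehat\theta$. If $G_0^*$ is the $J_0\times J_0$ block of $G^*$ and $\varepsilon^*$ is the noise in that group, then
$$\vartheta_{J_0}=-(G^*_0)^{-1}\big(U^*\theta+B^{*\top}\varepsilon^*\big)_{J_0}.$$
The coordinates of $\varepsilon^*$ are independent and centred, with bounded fourth moments. Applying (9) to each row of $B$, we find
$$E\big(|B(\vartheta-\theta^+)|_4^4\mid X\big)\le C\rho_0^2(1+|U^*\theta|^4).$$
Thus $|B\vartheta|_4$ and $|B\vartheta^{[0]}|_4$ tend to zero in probability. Also $U\vartheta=U\theta$, and $\vartheta^{[j]}=\theta^{[j]}$ for $j\ge1$. Together with (19), this shows that $\epsilon(\vartheta)\to0$ in probability, uniformly over $\mathcal F$.

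Now condition on the design and on the other group. Subtract $B\widehat\theta$ from the observations of the present group, apply either kernel of Lemma 4.1, and add $B\widehat\theta$ back. This exchanges the original and the Gaussian noise in one group, in either direction, with total variation error at most $E\min(1,\epsilon(\vartheta))+o(1)=o(1)$. The bound for $\widehat\theta$ also holds when $\varepsilon^*$ is Gaussian. We can therefore repeat the step with the groups interchanged. ∎

**COROLLARY 4.1.** *Assume (1), (14) and (18) with $\alpha>1/2$. Let $\eta=\Gamma\varepsilon$, where $\Gamma$ is the lower triangular Cholesky factor of the long-range dependent covariance matrix in Corollary 3.2(a). Then the conclusion of Theorem 4.1 holds.*

*Proof.* Only (17) has to be checked. The numbers $\beta_i=(\Gamma^{-1}\mathbf 1)_i$ do not depend on $n$. The Durbin–Levinson recursion gives $\beta_{i+1}^2/\beta_i^2=(1-\pi_i)/(1+\pi_i)$, where $\pi_i$ are the partial autocorrelations. They tend to zero because $\sigma^2\prod(1-\pi_i^2)\ge\inf\varphi>0$. So consecutive ratios of the $\beta_i^2$ tend to one, while $\sum_{i\le n}\beta_i^2=T_1\to\infty$. These two facts imply (17). ∎

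## 5. Conclusions

The assumptions on the orthonormal system and the class hold in the usual examples whenever $\mu$ has a density bounded above and away from zero.

On the $d$-dimensional torus, order the trigonometric functions by frequency and orthonormalize them in $L^2(\mu)$. The spans are unchanged and the norms are equivalent, so (1) is preserved. The Jackson and Bernstein inequalities then give (2) and (3) with $\alpha=s/d$ for a ball of the Sobolev seminorm of order $s$.

On $[0,1]^d$, orthonormalize the piecewise polynomials of degree at most $\lfloor s\rfloor$ on successive dyadic partitions. The new functions at each level can be taken to be supported in single cubes. This gives (1), and $\|f-f_N\|_\infty\le CN^{-s/d}$ on a Hölder ball of order $s$. Theorem 4.1 therefore applies in every dimension when $s>d/2$.

Corollary 3.2(a) identifies the limit experiment for the Gaussian version of the model in [15] when $\alpha>1/2$ and $\inf\varphi>0$. One coefficient is observed with variance of order $n^{-\gamma}$. All the others are observed independently, with a variance asymptotically smaller than $\sigma^2/n$. Asymptotic results on estimation, testing and confidence sets with bounded loss can be transferred from this sequence model. The approximation has the same order of accuracy as for independent errors, for every $\gamma$. Corollary 3.2(b) shows that strong negative correlation, in contrast, can destroy the equivalence even when $\alpha>1/2$ and $T\asymp n$.

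The kernels constructed here use the distributions of the design and of the errors; we have not treated the case where these are unknown. For non-Gaussian errors we have proved only a sufficient condition. It does not cover moving averages over an infinite past or nonlinear functions of Gaussian processes.
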